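# The Independence–Sparsity Tradeoff for SparseStack via Planted Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

SparseStack embeds a $d$-dimensional subspace by stacking $s$ independent CountSketch layers. With fully random hashing, sparsity $s=O(\ell/\varepsilon)$ gives distortion $\varepsilon$ and failure probability $\delta$, where $\ell=\log(d/\delta)$. We determine how far the lower-distortion half of this guarantee can be improved when each layer has a $k$-wise independent hash function and $2k$-wise independent signs. All results assume $s\le d^{1/100}$. For fixed $\varepsilon$ and a large constant multiple of $d$ rows, the sparsity required by the worst such family is

$$
\Theta(\ell)\quad\text{for }k=2,\qquad\qquad
\Theta\!\left(\sqrt{\ell}+\frac{\ell}{\log d}+\frac{\ell}{k\log(2+\ell/k^2)}\right)\quad\text{for }k\ge3 .
$$

For $k=2$ and $\Theta(d/\varepsilon^2)$ rows, the full Nelson–Nguyen sparsity $\Omega(\ell/\varepsilon)$ is necessary, uniformly over $d^{-1/100}\le\varepsilon\le1/4$. For fixed $\varepsilon$, the two-sided Nelson–Nguyen guarantee can hold for every family only if $k=\Omega(\ell)$.

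## 1 Introduction

The *lower distortion* and *upper distortion* of an $m\times n$ matrix $\Phi$ on a subspace $V\subseteq\mathbb R^n$ are

$$
Y=\max_{x\in V,\ |x|=1}\bigl(1-|\Phi x|^2\bigr)_+,\qquad
Z=\max_{x\in V,\ |x|=1}\bigl(|\Phi x|^2-1\bigr)_+ .
$$

A random $\Phi$ is an oblivious subspace embedding if, on each fixed $d$-dimensional subspace, both are at most $\varepsilon$ with probability at least $1-\delta$. Several algorithms for regression and low-rank approximation need only the bound on $Y$ and the normalization $\mathbb E\Phi^\top\Phi=I$. Such a map is called an oblivious subspace injection [6]. Throughout, we write

$$
\ell=\log(d/\delta).
$$

SparseStack consists of $s$ independent layers. Each layer hashes every coordinate, with a random sign, into one of $B=m/s$ buckets. Mai and Rao [12] and Heidary [9] proved the conjecture of Nelson and Nguyen [13] that $m=O((d+\log(1/\delta))/\varepsilon^2)$ and $s=O(\ell/\varepsilon)$ suffice for an embedding.

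The concentration argument of Mai and Rao treats the two distortions differently. For $Y$, it uses only independence between layers, positivity, and the variance of one layer [12, Lemma 7.1]. For $Z$, it uses full independence inside each layer. This raises two questions. Does more independence inside a layer improve the bound on $Y$? How much does the bound on $Z$ need?

Say that a layer has *order $k$* if its hash values are uniform and $k$-wise independent, its signs are uniform and $2k$-wise independent, and the signs are independent of the hash function. A *stack of order $k$* consists of independent layers of order $k$. Order 2 is the classical CountSketch assumption, and it is all that the variance calculation in [12] uses. Order $k\ge n$ is full independence.

We fix $\kappa\ge10^6$ and work in the regime

$$
\frac{10^6d}{\varepsilon^2}\le m\le\frac{\kappa d}{\varepsilon^2},\qquad s\le d^{1/100},\qquad 0<\delta\le\frac12,\qquad n\ge d. \tag{1}
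$$

Define the rate

$$
r_2=1,\qquad r_k=\min\bigl\{s,\ \log d,\ k\log(2+s/k)\bigr\}\quad(k\ge3).
$$

**Theorem 1.1 (Independence–sparsity tradeoff).** *Fix $0<\varepsilon<1$. There are $c,C,d_0>0$, depending only on $\varepsilon$ and $\kappa$, such that the following hold under (1) for all $d\ge d_0$ and $k\ge2$.*

*(a) If $s\,r_k\le c\ell$, then some stack of order $k$ has $\mathbb P\{Y>\varepsilon\}>\delta$ on a $d$-dimensional coordinate subspace.*

*(b) If $s\,r_k\ge C\ell$, then every stack of order $k$ has $\mathbb P\{Y>\varepsilon\}\le\delta$ on every $d$-dimensional subspace.*

Solving $s\,r_k\asymp\ell$ for $s$ gives the formula in the abstract. Passing from order 2 to order 3 already saves a factor $\log\ell$. For constant $\delta$, order $\Theta(\sqrt{\log d})$ is necessary and sufficient to match full independence. For fully independent SparseStack, the bound $O(\ell)$ of [12] improves, for lower distortion, to $\Theta(\sqrt\ell+\ell/\log d)$.

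At order 2 we also obtain the exact dependence on $\varepsilon$.

**Theorem 1.2 (Pairwise independence).** *There are $c,d_0>0$, depending only on $\kappa$, such that the following hold under (1) for $d\ge d_0$ and $d^{-1/100}\le\varepsilon\le1/4$. If $s\le c\ell/\varepsilon$, then some stack of order 2 has $\mathbb P\{Y>\varepsilon\}>\delta$ on a $d$-dimensional coordinate subspace. If $s\ge2\ell/\varepsilon$, then every stack of order 2 has $\mathbb P\{Y>\varepsilon\}\le\delta$ on every $d$-dimensional subspace.*

The new part is the lower bound, since sufficiency follows, up to constants, from Tropp's comparison theorem [17]. Thus no argument that uses only the layerwise hypotheses of [12] or [17] can reduce the Nelson–Nguyen sparsity by more than a constant factor in this regime.

Upper distortion requires much more independence.

**Theorem 1.3 (Upper distortion).** *There are $c,d_0>0$, depending only on $\kappa$, such that the following holds under (1) for $d\ge d_0$, $k\ge2$, and $1/s\le\varepsilon\le1$. If $k\log(2+s/k)\le c\ell$, then some stack of order $k$ has $\mathbb P\{Z>\varepsilon\}>\delta$ on a $d$-dimensional coordinate subspace.*

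At $s=\Theta(\ell/\varepsilon)$, a guarantee for all stacks of order $k$ therefore requires $k=\Omega(\ell/\log(2/\varepsilon))$. Conversely, order $O(\ell)$ suffices at the parameters of [12]. Indeed, their moment bound controls a trace moment of even degree $O(\ell)$, which Claim 2.1 below transfers to limited independence. For fixed $\varepsilon$, the required order is thus $\Theta(\ell)$.

Our examples have identically distributed layers and fully independent signs. They concern the worst hash family of a given order, and a particular family may do better. For $k\ge3$ we do not determine the dependence on $\varepsilon$ in Theorem 1.1.

**Technical overview.** If one coordinate lands in a crowded bucket in every layer, the other occupants of those buckets can cancel it. We use linear codes to make this event as likely as $k$-wise independence permits.

For the matching upper bound, trace moments of the whole stack are available only up to degree $k$. We instead read the layers one at a time and discard any layer that raises one of two potentials too much. A discarded layer costs at most $1/s$ in lower distortion, and each layer is discarded with probability $e^{-\Omega(r_k)}$.

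**Further related work.** Tropp [17] obtained the Nelson–Nguyen parameters for lower distortion by Gaussian comparison. Huang, Rudelson, and Tikhomirov [10] ruled out constant sparsity at $m=O(d)$ under structural assumptions.

The closest work is that of Beretta, Bombari, Glasgow, Meyer, Shin, and Woodruff [5]. They show that fully independent SparseStack with $m=O(d)$ and $s=O(\sqrt{\log d})$ keeps $Y$ bounded away from 1 with probability $19/20$. They also prove the lower bound $\Omega(\sqrt{\log d/\log\log d})$ for isotropic sketches satisfying an overlap condition, a much wider class than ours. For SparseStack, Theorem 1.1 closes this gap and gives the dependence on $\delta$ and $k$.

*Table 1. Sparsity for constant lower distortion with $\Theta(d)$ rows. The last three rows assume (1).*

| Result | Order | Sparsity | Failure probability |
|---|---|---|---|
| Mai–Rao [12], Heidary [9] | full | $O(\ell)$ | $\delta$ |
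| Via Tropp [17] | 2 | $O(\ell)$ | $\delta$ |
| Beretta et al. [5] | full | $O(\sqrt{\log d})$, $\ \Omega(\sqrt{\log d/\log\log d})$ | constant |
| **This paper** | 2 | $\Theta(\ell)$ | $\delta$ |
| **This paper** | fixed $k\ge3$ | $\Theta(\ell/\log\ell)$ | $\delta$ |
| **This paper** | full | $\Theta(\sqrt\ell+\ell/\log d)$ | $\delta$ |

Several ingredients come from earlier work. Cancellation along a tree underlies the lower bounds in [5, 10]. Linear codes are a classical source of $k$-wise independence [1]. Overloaded buckets under limited independence were studied in [2, 11], and Pătraşcu and Thorup [14] correlate a distinguished key with crowded regions of a hash table.

Our bulk potential is a pathwise version of Tropp's argument [17], which rests on Stahl's theorem [16]. Our edge potential draws on barrier methods [4, 15] and on layered induction for balanced allocations [3]. Bounding multiplication operators on low-degree functions, as in Lemma 5.1, is in the spirit of [9].

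## 2 Preliminaries

### 2.1 Notation

Logarithms are natural. We write $|x|$ for the Euclidean norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. Scalar functions act on symmetric matrices through their eigenvalues. The number of eigenvalues of $X$ greater than $t$ is $N_X(t)$. Constants $c,C$ may change between occurrences, and subscripts indicate what they depend on.

### 2.2 SparseStack with limited independence

A layer with hash function $h:[n]\to[B]$ and signs $\sigma_i$ is the $B\times n$ matrix $S$ with columns $\xi_i=\sigma_ie_{h(i)}$. Stacking $S_1,\dots,S_s$ and multiplying by $s^{-1/2}$ gives $\Phi$.

Let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $V$, and let $u_i^\top$ be its rows. For one layer, set

$$
\Lambda=\frac dB=\frac{sd}{m},\qquad T=U^\top S^\top SU,\qquad D=I-T=-\sum_{i\ne j}\langle\xi_i,\xi_j\rangle\,u_iu_j^\top .
$$

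Then $D\preceq I$, and

$$
sY=\Bigl(\lambda_{\max}\Bigl(\sum_{\gamma=1}^sD_\gamma\Bigr)\Bigr)_+ . \tag{2}
$$

**Claim 2.1 (Moment matching).** *A polynomial of degree at most $2k$ in the entries of a layer of order $k$ has the same expectation as under full independence.*

*Proof.* A monomial in which some column occurs an odd number of times has expectation zero in both models. In any other monomial the signs cancel, and at most $k$ hash values remain. ∎

## 3 Proof overview

### 3.1 Planted stars

A *star* consists of a root coordinate and $t$ disjoint sets of $L$ helper coordinates. Each set shares the root's bucket in its own layer, and no other collisions occur among these coordinates. The next proposition produces a star. Its parameter $p_*$ is a lower bound on the probability that one layer is suitable for one root.

**Proposition 3.1 (Planted stars).** *Let $d$ exceed a universal constant, and let $m,n\ge d$, $k\ge2$, and $0<\delta\le1/2$. Let $t,L$ be positive integers and $g\ge2$ a power of two, with*

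$$
t\le\min\{s,L\},\qquad g\Lambda\ge160L,\qquad s,L,g\le d^{1/40}.
$$

*Put $\tilde k=\min\{k,L\}$ and*

$$
p_*=\frac1g\quad(k=2),\qquad p_*=\Bigl(\frac{\tilde k}{egL}\Bigr)^{2\tilde k}\quad(k\ge3).
$$

*Suppose that $\mathbb P\{\mathrm{Bin}(s,p_*)\ge t\}\ge e^{-\ell/8}$. Then some stack of order $k$ satisfies, on the span of $e_1,\dots,e_d$ and with probability greater than $\delta$,*

$$
Y\ge\frac{tL}{s(t+L)}\qquad\text{and}\qquad Z\ge\frac Ls .
$$

For fixed $\varepsilon$ we take $t=s$, $L=\Theta(s)$, and $g=O(1)$. At order 2, each layer then costs only a constant factor in probability.

### 3.2 The lower tail

**Proposition 3.2 (Lower tail).** *Let $d\ge2$, $0<\varepsilon<1$, $m\ge10^6d/\varepsilon^2$, and $s\le d^{1/100}$. Fix a $d$-dimensional subspace and a stack of order $k$.*

*(i) If $k\ge2$, then $\mathbb P\{Y>\varepsilon\}\le de^{-\varepsilon s/2}$.*

*(ii) There are $c_1,C_1>0$, depending only on $\varepsilon$, such that if $k\ge3$ and $s\,r_k\ge C_1\log d$, then $\mathbb P\{Y>\varepsilon\}\le e^{-c_1sr_k}$.*

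For (ii), we track the sum $X$ of the matrices $D_\gamma$ over accepted layers. A bulk potential shows that few eigenvalues of $X$ are large. A new layer has little effect on the span of their eigenvectors, apart from a few exceptional directions. This lets an edge potential control the largest eigenvalue. That control, in turn, keeps the fluctuations of the bulk potential small.

### 3.3 Proof organization

Section 4 proves Proposition 3.1. Section 5 gives estimates for one layer, and Section 6 uses them to prove Proposition 3.2. Section 7 derives the three theorems. Appendix A states the standard results that we use.

## 4 Planting stars

We keep the notation and assumptions of Proposition 3.1.

### 4.1 The hash family

Let $\Sigma=\sum_{i<\tilde k}\binom{L-1}{i}(g-1)^i$, and let $J$ be the least integer with $g^J>\Sigma$. Choose $a_1,\dots,a_L\in\mathbb F_g^J$ greedily, each avoiding the at most $\Sigma$ linear combinations of fewer than $\tilde k$ earlier vectors. Any $\tilde k$ of these vectors are linearly independent, and

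$$
p:=g^{-J}\ge\frac1{g\Sigma}\ge\Bigl(\frac{\tilde k}{egL}\Bigr)^{\tilde k}. \tag{3}
$$

Call the first $R=\lfloor d^{1/4}\rfloor$ coordinates *roots* and the other coordinates of $[d]$ *helpers*. Divide $[B]$ into *groups* of $g$ buckets, each identified with $\mathbb F_g$, and fewer than $g$ leftover buckets. A *cell* is a group or a single leftover bucket. A uniform bucket lies in a given cell with probability at most

$$
w:=\frac gB\le\frac{gs}{d}\le d^{-19/20}.
$$

Sample a hash function $h$ as follows.

1. Draw a fully independent uniform function $h_0:[n]\to[B]$.
2. For each group $\Gamma$, independently draw a uniform seed $\zeta_\Gamma\in\mathbb F_g^J$ and a uniform shift $c_\Gamma\in\mathbb F_g$.
3. List in increasing order the helpers that $h_0$ sends into $\Gamma$. For $j\le L$, move the $j$th helper, if it exists, to position $c_\Gamma+\langle a_j,\zeta_\Gamma\rangle$ of $\Gamma$. All other coordinates keep their value under $h_0$.

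When $k=2$, we change the seeds in Step 2. If $\Gamma$ contains a root, set $\zeta_\Gamma=0$. Otherwise, draw $\zeta_\Gamma$ with fresh randomness from the distribution that makes its unconditional law uniform. This is possible because $\Gamma$ contains a root with probability at most

$$
Rw\le d^{-7/10}\le(egL)^{-2}\le p.
$$

**Claim 4.1.** *The function $h$ is uniform and $k$-wise independent.*

*Proof.* Condition on the cells of all helpers. This determines which helpers move and which vectors $a_j$ they use. It does not change the joint law of the root values, seeds, and shifts. It suffices to show that any $k$ coordinates have the same conditional law under $h$ as under $h_0$.

For $k\ge3$, the seeds are independent and uniform. Any $k$ or fewer moved helpers in one group use linearly independent vectors, so their positions are independent and uniform. Different groups and unmoved coordinates use independent randomness.

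For $k=2$, the same reasoning covers two moved helpers in one group, since their seed is still uniform. In any other pair containing a moved helper, that helper's shift is independent of its seed and of the other hash value. Its position is therefore uniform given the other value. Pairs of unmoved coordinates are unchanged. ∎

The stack uses $s$ independent copies of $h$ and fully independent signs.

### 4.2 Finding a star

A root is *marked* in a layer if it occupies position $c_\Gamma$ of a group with $\zeta_\Gamma=0$.

With probability at least $1-2sR^2w=1-o(1)$, the roots lie in distinct groups in every layer. Condition on root values with this property. The marks are then independent across roots and layers. Each has probability $1/g$ if $k=2$ and $p/g$ otherwise. By (3), this is at least $p_*$.

For large $d$ we have $Re^{-\ell/8}=R(\delta/d)^{1/8}\ge4\delta$. Hence some root has at least $t$ marks with probability at least

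$$
1-e^{-4\delta}\ge1.7\,\delta. \tag{4}
$$

Now also condition on the seeds and shifts. Choose such a root $v$ and a set $\mathcal M$ of $t$ layers in which it is marked. The values of $h_0$ on the helpers are still independent and uniform.

In each layer of $\mathcal M$, the number of helpers in the group of $v$ is binomial with mean at least $dw/2=g\Lambda/2\ge80L$. By Chernoff's bound, all these counts are at least $L$, except with probability $te^{-10L}\le e^{-10}$. For $\gamma\in\mathcal M$, let $A_\gamma$ be the first $L$ of these helpers. They all lie in the bucket of $v$ in layer $\gamma$.

Consider two kinds of coincidence:

- A helper shares the cell of $v$ in two different layers.
- Two distinct helpers share the cell of $v$ in layers $\gamma$ and $\gamma'$ respectively, possibly with $\gamma=\gamma'$, and share a cell with each other in a layer outside $\{\gamma,\gamma'\}$.

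The expected number of coincidences is at most $ds^2w^2+d^2s^3w^3=o(1)$. Suppose that there are none. Then the sets $A_\gamma$ are disjoint. Moreover, outside layer $\gamma$, a member of $A_\gamma$ collides neither with $v$ nor with another chosen helper. We have therefore found a star. By (4), this happens with probability greater than $\delta$ for large $d$.

### 4.3 The distortion of a star

Set

$$
x=e_v-\frac1L\sum_{\gamma\in\mathcal M}\sum_{j\in A_\gamma}\sigma_{\gamma v}\sigma_{\gamma j}\,e_j,\qquad |x|^2=1+\frac tL .
$$

In each layer of $\mathcal M$, the contributions to the bucket of $v$ sum to zero. Every other contribution is alone in its bucket. Hence

$$
|\Phi x|^2=\frac1s\Bigl(s-t+\frac{t(s-1)}L\Bigr)\le|x|^2-\frac ts ,
$$

which gives the bound on $Y$.

For the bound on $Z$, fix $\gamma\in\mathcal M$ and take $y=\sum_{j\in A_\gamma\cup\{v\}}\sigma_{\gamma j}e_j$. Then

$$
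\frac{|\Phi y|^2}{|y|^2}=\frac{(L+1)^2+(s-1)(L+1)}{s(L+1)}=1+\frac Ls .
$$

This proves Proposition 3.1. ∎

## 5 Moments of one layer

From here on, $U$ is arbitrary.

### 5.1 The spectral tail

The following estimate becomes available at order 3. It is the reason that orders 2 and 3 behave differently.

**Lemma 5.1 (Spectral tail).** *Let $q=2j+1\ge3$ be an odd integer. A layer of order $k\ge q$ satisfies*

$$
\mathbb E\,T(T-\Lambda I)^{2j}\preceq\bigl(5\sqrt{q\Lambda}+6q\bigr)^{2j}I. \tag{5}
$$

*Consequently, if $L\ge\max\{q,2\Lambda\}$, then*

$$
\mathbb E\,T^2\mathbf 1\{T>L\}\preceq L\,(400q/L)^{j}\,I. \tag{6}
$$

*Proof.* By Claim 2.1, we may assume full independence when proving (5). Put $\Pi=UU^\top$ and $W=S\Pi S^\top$. Let $\mathcal H_q$ be the span of the $\mathbb R^B$-valued functions that depend on at most $q$ columns of $S$. For random vectors, write $\|f\|_2^2=\mathbb E|f|^2$. Let $\mathbb E_i$ average over $\xi_i$, and let $\Delta_if=f-\mathbb E_if$.

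*Step 1: split the quadratic form of $W$.* Fix $f\in\mathcal H_q$ with $\|f\|_2=1$. Lemma A.3 gives $\sum_i\|\Delta_if\|_2^2\le q$. Write $U^\top S^\top f=g_0+g_1$, where

$$
g_0=\sum_iu_i\langle\xi_i,\mathbb E_if\rangle,\qquad g_1=\sum_iu_i\langle\xi_i,\Delta_if\rangle .
$$

Since $\|U\|=|\xi_i|=1$, we have $\|g_1\|_2^2\le q$. Also,

$$
\|g_0\|_2^2=\sum_{i,l}\Pi_{il}\,\mathbb E\bigl[\langle\xi_i,\mathbb E_if\rangle\langle\xi_l,\mathbb E_lf\rangle\bigr]. \tag{7}
$$

The diagonal terms sum to $B^{-1}\sum_i\Pi_{ii}(1-\|\Delta_if\|_2^2)$, which lies in $[\Lambda-q/B,\Lambda]$.

*Step 2: bound the off-diagonal terms.* Define the $B\times B$ matrix

$$
F_i=\mathbb E_i[\xi_if^\top]=\mathbb E_i[\xi_i(\Delta_if)^\top].
$$

The coordinates of $\sqrt B\,\xi_i$ are orthonormal random variables. Bessel's inequality therefore gives $\mathbb E\|F_i\|_F^2\le\|\Delta_if\|_2^2/B$.

Fix $i\ne l$, condition on all other columns, and use superscripts for coordinates. Then $\xi_i^a\,\mathbb E_lf^b$ depends only on $\xi_i$, while $\xi_l^b\,\mathbb E_if^a$ depends only on $\xi_l$. Their product has conditional mean $(\mathbb E_lF_i)_{ab}(\mathbb E_iF_l)_{ba}$. This is also the conditional mean of $(F_i)_{ab}(F_l)_{ba}$. Summing over $a,b$ shows that the $(i,l)$ expectation in (7) equals $\mathbb E\operatorname{tr}(F_iF_l)$.

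The off-diagonal part of $\Pi$ is a difference of two positive semidefinite contractions, so it has norm at most 1. The off-diagonal sum in (7) is therefore at most $\sum_i\mathbb E\|F_i\|_F^2\le q/B$ in absolute value.

*Step 3: iterate.* We have shown that $\|g_0\|_2^2$ is within $2q$ of $\Lambda$. Hence $\|U^\top S^\top f\|_2$ is within $(1+\sqrt2)\sqrt q$ of $\sqrt\Lambda$, and

$$
\bigl|\mathbb E\langle f,(W-\Lambda I)f\rangle\bigr|\le5\sqrt{q\Lambda}+6q .
$$

Multiplication by $W-\Lambda I$ is symmetric, so the right side bounds the norm of its compression to $\mathcal H_q$.

For a unit vector $x$, the function $y=SUx$ lies in $\mathcal H_1$ and has $\|y\|_2=1$. Each multiplication by $W-\Lambda I$ involves at most two more columns, so the first $j$ iterates stay in $\mathcal H_q$. Now (5) follows from

$$
x^\top T(T-\Lambda I)^{2j}x=|(W-\Lambda I)^jy|^2 .
$$

Finally, if $L\ge2\Lambda$, then for all $z\ge0$,

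$$
z^2\mathbf 1\{z>L\}\le Lz\bigl(2(z-\Lambda)/L\bigr)^{2j}.
$$

Since $2(5\sqrt{q\Lambda}+6q)/L\le20\sqrt{q/L}$, this gives (6). ∎

### 5.2 Trace statistics

For fixed $A,A'\succeq0$, define

$$
Q(A,A')=\operatorname{tr}(ADA'D)-\frac2B\operatorname{tr}A\operatorname{tr}A' .
$$

**Lemma 5.2 (Trace statistics).** *Consider a layer of order $k\ge2$.*

*(i) We have $\mathbb ED=0$ and $\mathbb EQ(A,A')\le0$. For every fixed matrix $M$, we have $\mathbb E(\operatorname{tr}MD)^2\le2\|M\|_F^2/B$.*

*(ii) If $B^3\ge d$, then $\mathbb E\,Q(A,A')_+\le C\|A\|_F\|A'\|_F$.*

*(iii) If $k\ge4$, then $\mathbb E\,Q(A,A')_+\le C\sqrt d\,(1+\Lambda)^{3/2}\|A\|\|A'\|$.*

*Proof.* (i) The variables $\langle\xi_i,\xi_j\rangle$ with $i<j$ are centered and uncorrelated, with variance $1/B$. Together with $\sum_{i,j}(u_i^\top Mu_j)^2=\|M\|_F^2$, this gives the assertions about $\mathbb ED$ and $\operatorname{tr}MD$. It also gives

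$$
\begin{aligned}
\mathbb E\operatorname{tr}(ADA'D)
&=\frac1B\sum_{i\ne j}\bigl[(u_i^\top Au_i)(u_j^\top A'u_j)+(u_i^\top Au_j)(u_i^\top A'u_j)\bigr]\\
&\le\frac{\operatorname{tr}A\operatorname{tr}A'+\operatorname{tr}(AA')}B ,
\end{aligned} \tag{8}
$$

because the omitted diagonal terms are nonnegative. Now use $\operatorname{tr}(AA')\le\operatorname{tr}A\operatorname{tr}A'$.

(ii) Let $W_A$ be the traceless part of $SUAU^\top S^\top$. By (8) and Jensen's inequality,

$$
\mathbb E\|W_A\|_F^2=\mathbb E\operatorname{tr}(ATAT)-\frac{\mathbb E(\operatorname{tr}AT)^2}B\le2\|A\|_F^2 .
$$

We have the identity

$$
\operatorname{tr}(ADA'D)=\frac{\operatorname{tr}(AT)\operatorname{tr}(A'T)}B+\operatorname{tr}(W_AW_{A'})+2\operatorname{tr}(AA'D)-\operatorname{tr}(AA').
$$

Each of the last three terms has $L^1$ norm at most $C\|A\|_F\|A'\|_F$. By (i) and $\operatorname{tr}A\le\sqrt d\,\|A\|_F$, the first term differs from $\operatorname{tr}A\operatorname{tr}A'/B$ in $L^1$ by at most

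$$
C\bigl(\sqrt{d/B^3}+B^{-2}\bigr)\|A\|_F\|A'\|_F .
$$

(iii) Assume $\|A\|,\|A'\|\le1$. Since $\mathbb EQ\le0$, it suffices to bound the variance of $Q$. By Claim 2.1 we may assume full independence.

Let $w_i=\sum_{j\ne i}\langle\xi_i,\xi_j\rangle u_j$. The matrix $D+u_iw_i^\top+w_iu_i^\top$ does not depend on $\xi_i$. Let $Q_i$ be the value of $Q$ at this matrix. Expanding gives

$$
|Q-Q_i|\le2|w_i|\bigl(|DAu_i|+|DA'u_i|\bigr)+4|u_i|^2|w_i|^2 .
$$

Given $\xi_i$, the vector $w_i$ is a sum of independent symmetric vectors. Thus $\mathbb E|w_i|^4\le3\Lambda^2+\Lambda$.

For $z\ge0$ we have $z^4\le8z(1+(z-\Lambda)^4+\Lambda^3)$. Hence (5) with $q=5$ gives, for every unit vector $x$,

$$
\mathbb E|Dx|^4\le1+x^\top(\mathbb ET^4)x\le C(1+\Lambda)^3 .
$$

By Cauchy–Schwarz, $\mathbb E(Q-Q_i)^2\le C(1+\Lambda)^3|u_i|^2$. The Efron–Stein inequality now yields $\operatorname{Var}Q\le Cd(1+\Lambda)^3$. ∎

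## 6 Controlling lower distortion

This section proves Proposition 3.2 and uses its assumptions. In particular, $\Lambda\le s$ and $B^3\ge d$.

### 6.1 The bulk potential

Fix $0<\alpha\le1$. Let $G_j$ be a sum of $j$ independent GOE matrices, each with off-diagonal variance $4\alpha^2/B$ and independent of the sketch. For $0\le j\le s$, Lemma A.2 gives

$$
\mathbb Ee^{\lambda_{\max}(G_j)}\le\exp\Bigl(4\alpha s\sqrt{d/m}+\frac{4\alpha^2s^2}m\Bigr)\le e^{\alpha\varepsilon s/100}. \tag{9}
$$

By convexity, $\mathbb E\operatorname{tr}e^{M+G_j}$ is nondecreasing in $j$.

**Lemma 6.1 (Bulk step).** *For every symmetric $M$ and every realization of a layer,*

$$
\operatorname{tr}e^{M+\alpha D}\le\mathbb E_G\operatorname{tr}e^{M+G_1}+\mathcal E(M),
$$

*where*

$$
\mathcal E(M)=\alpha\operatorname{tr}(e^MD)+\alpha^2\int_0^1Q\bigl(e^{uM},e^{(1-u)M}\bigr)\,du .
$$

*Proof.* Apply Lemma A.1 to $D\preceq I$. Since $e^z\le1+z+z^2$ for $z\le1$,

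$$
\operatorname{tr}e^{M+\alpha D}\le\operatorname{tr}e^M+\alpha\operatorname{tr}(e^MD)+\alpha^2\int_0^1\operatorname{tr}\bigl(e^{uM}De^{(1-u)M}D\bigr)\,du .
$$

Apply the same lemma to $G_1$, which has the same law as $-G_1$. The inequality $\cosh z\ge1+z^2/2$ and Lemma A.2 give

$$
\mathbb E\operatorname{tr}e^{M+G_1}\ge\operatorname{tr}e^M+\frac{2\alpha^2}B\int_0^1\operatorname{tr}e^{uM}\operatorname{tr}e^{(1-u)M}\,du .
$$

Subtracting proves the lemma. ∎

*Proof of Proposition 3.2(i).* This is the replacement argument of [17]. Take $\alpha=1$. Lemma 5.2(i) gives $\mathbb E\,\mathcal E(M)\le0$ for each fixed $M$. Replacing the layers by Gaussian matrices one at a time, we obtain

$$
\mathbb E\operatorname{tr}e^{\sum_\gamma D_\gamma}\le\mathbb E\operatorname{tr}e^{G_s}\le de^{\varepsilon s/100}.
$$

Now apply (2) and Markov's inequality. ∎

### 6.2 The edge potential

For $\theta>0$, define

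$$
\Psi(X,t)=\operatorname{tr}e^{\theta(X-tI)_+}=d+\int_0^\infty N_X(t+y)\,\theta e^{\theta y}\,dy .
$$

Lemma 6.1 needs an exponent of at most 1. The next lemma permits a much larger one when few eigenvalues lie near the threshold.

**Lemma 6.2 (Edge step).** *Let $L\ge1$, $0<\eta\le1$, and $K=4L/\eta$. Suppose that a layer of order at least 2 satisfies $\mathbb E\,T^2\mathbf 1\{T>L\}\preceq\pi LI$ for some $\pi\ge0$. Let $X$ be a fixed symmetric matrix with $N_X(t-K)\le\rho d$. Then*

$$
\mathbb P\bigl\{\Psi(X+D,t+4\eta)>2\Psi(X,t)\bigr\}\le\beta e^{2\theta},\qquad\beta=\frac{2\Lambda\rho}{\eta^2}+\pi .
$$

*Proof.* Fix $z\ge t$. Let $P_1,P_2,P_3$ be the spectral projections of $X$ for the intervals

$$
(z-2,z],\qquad(z-K,z-2],\qquad(-\infty,z-K].
$$

*Step 1: remove exceptional directions.* Define the positive semidefinite matrix

$$
\Xi_z=P_1\Bigl(\eta^{-2}D(P_1+P_2)D+L^{-1}T^2\mathbf 1\{T>L\}\Bigr)P_1 .
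$$

Lemma 5.2(i) and the hypotheses give

$$
\mathbb E\operatorname{tr}\Xi_z\le\beta N_X(z-2). \tag{10}
$$

Inside the range of $P_1$, let $V_1$ be spanned by the eigenvectors of $\Xi_z$ with eigenvalue at most 1. Its codimension in that range is at most $\operatorname{tr}\Xi_z$.

For $x_1\in V_1$, we have $|(P_1+P_2)Dx_1|\le\eta|x_1|$. In particular, $x_1^\top Tx_1\le2|x_1|^2$. Since

$$
D^2\preceq I+LT+T^2\mathbf 1\{T>L\},
$$

we also have $|Dx_1|^2\le4L|x_1|^2=\eta K|x_1|^2$.

*Step 2: bound the remaining quadratic form.* Let $x=x_1+x_2+x_3$, where $x_1\in V_1$ and $x_2,x_3$ lie in the ranges of $P_2,P_3$. Then

$$
x^\top(X-zI)x\le-2|x_2|^2-K|x_3|^2 .
$$

Use Step 1 for the terms of $x^\top Dx$ involving $x_1$, and $D\preceq I$ for the rest. This gives

$$
\begin{aligned}
x^\top(X+D-zI)x
&\le\eta|x_1|^2+\bigl(2\eta|x_1||x_2|-|x_2|^2\bigr)+\bigl(2\sqrt{\eta K}\,|x_1||x_3|-(K-1)|x_3|^2\bigr)\\
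&\le\Bigl(\eta+\eta^2+\frac{\eta K}{K-1}\Bigr)|x_1|^2\le4\eta|x|^2 .
\end{aligned}
$$

These vectors form a subspace of codimension at most $N_X(z)+\operatorname{tr}\Xi_z$. By the Courant–Fischer theorem,

$$
N_{X+D}(z+4\eta)\le N_X(z)+\operatorname{tr}\Xi_z .
$$

*Step 3: integrate over the threshold.* It follows that

$$
\Psi(X+D,t+4\eta)\le\Psi(X,t)+\int_0^\infty\operatorname{tr}\Xi_{t+y}\,\theta e^{\theta y}\,dy .
$$

The integral is nonnegative. By (10), its mean is at most

$$
\beta e^{2\theta}\int_{-2}^\infty N_X(t+y)\,\theta e^{\theta y}\,dy\le\beta e^{2\theta}\Psi(X,t).
$$

Markov's inequality completes the proof. ∎

### 6.3 Accepting and rejecting layers

*Proof of Proposition 3.2(ii).* Since $r_k\le\log d$, the hypothesis implies $s\ge C_1$. Also $d\ge s^{100}$ and

$$
r_k\ge\min\{s,\ 100\log s,\ 3\log(2+s/3)\}.
$$

By choosing $C_1$ large, we may therefore assume that $s$, $d$, and $r_k$ exceed any given function of $\varepsilon$.

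*Step 1: choose the parameters.* Set

$$
t_*=\frac{\varepsilon s}2,\qquad\eta=\frac{\varepsilon}{320},\qquad K=\frac{t_*}{40},\qquad L=\frac{\eta K}4=\frac{\varepsilon^2s}{102400}\ge2\Lambda .
$$

Let $q$ be the largest odd integer at most $\min\{k,L/4000\}$. Then $q\ge3$, and Lemma 5.1 supplies the tail hypothesis of Lemma 6.2 with $\pi=(400q/L)^{(q-1)/2}$.

If $k\le L/4000$, then $\log(1/\pi)\ge c_\varepsilon k\log(2+s/k)$. Otherwise, $\log(1/\pi)\ge c_\varepsilon s$. In both cases, $\log(1/\pi)\ge c_\varepsilon r_k$.

Next set

$$
H=\begin{cases}\frac32\log s,&k=3,\\[2pt]\min\{t_*,\frac1{10}\log d\},&k\ge4,\end{cases}\qquad\qquad\alpha=\frac H{t_*}\le1 .
$$

Again $H\ge c_\varepsilon r_k$. We can therefore take $\theta=c'_\varepsilon r_k$ with

$$
3\theta\le\min\{H/10,\ \log(1/\pi)\}.
$$

For $C_1$ large enough, we also have

$$
\frac{s+\log d}\theta\le\frac{t_*}{20}. \tag{11}
$$

*Step 2: define the process.* Let $t_j=0.9\,t_*+K+4\eta j$, so that $t_j\le0.95\,t_*$ for $j\le s$. Starting from $X_0=0$, we maintain the inequalities

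$$
\mathbb E_G\operatorname{tr}e^{\alpha X_j+G_{s-j}}\le(1+j/s)\,de^{H/10}, \tag{12}
$$

$$
\Psi(X_j,t_j)\le2^jd . \tag{13}
$$

Both hold at $j=0$, the first by (9).

Accept layer $j+1$ if the choice $X_{j+1}=X_j+D_{j+1}$ satisfies both inequalities at time $j+1$. Otherwise, reject it and set $X_{j+1}=X_j$. Rejection preserves both inequalities by monotonicity.

From (11) and (13), and from (12) and Jensen's inequality, we obtain

$$
\lambda_{\max}(X_j)\le t_*,\qquad N_{X_j}(0.9\,t_*)\le2de^{-0.8H}. \tag{14}
$$

We now bound the probability of rejection, conditional on the first $j$ layers.

*Step 3: the bulk inequality.* Put $M=\alpha X_j+G_{s-j-1}$ and $A=e^M$. By (9), (12), and (14),

$$
\mathbb E_G\|A\|\le e^{1.1H},\qquad\mathbb E_G\operatorname{tr}A\le2de^{0.1H}.
$$

By Lemma 6.1, the new layer can violate (12) only if $\mathbb E_G\,\mathcal E(M)>de^{H/10}/s$. This has probability at most

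$$
\frac{s}{de^{H/10}}\;\mathbb E_G\,\mathbb E_D\,\mathcal E(M)_+ . \tag{15}
$$

Lemma 5.2(i) gives $\mathbb E_D|\operatorname{tr}AD|\le\sqrt{2s}\,\|A\|$. The linear term of $\mathcal E$ therefore contributes at most $2s^{3/2}e^H/d$ to (15).

Suppose that $k=3$. Chebyshev's sum inequality gives

$$
\|A^u\|_F^2\,\|A^{1-u}\|_F^2\le d\operatorname{tr}A^2\le d\,\|A\|\operatorname{tr}A .
$$

By Lemma 5.2(ii) and Cauchy–Schwarz, the quadratic term contributes at most

$$
Cs\alpha^2e^{H/2}\le C_\varepsilon s^{-1/4}\log^2s .
$$

Thus (15) is at most $s^{-0.15}=e^{-H/10}$.

Suppose instead that $k\ge4$. By Lemma 5.2(iii), the quadratic term contributes at most

$$
Cs^{5/2}e^H/\sqrt d\le Cd^{-3/8}.
$$

Again (15) is at most $e^{-H/10}$.

*Step 4: the edge inequality.* By (14), Lemma 6.2 applies at $t=t_j$ with $\rho=2e^{-0.8H}$. For either choice of $H$,

$$
\frac{2\Lambda\rho}{\eta^2}\le C_\varepsilon se^{-0.8H}\le e^{-H/10}.
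$$

When $H=\frac1{10}\log d$, this uses $s\le d^{1/100}$. Hence $\beta\le2e^{-3\theta}$, and the new layer violates (13) with probability at most $2e^{-\theta}$.

*Step 5: count the rejections.* Each layer is rejected with conditional probability at most $3e^{-\theta}$. Since $D_\gamma\preceq I$, equations (2) and (14) give

$$
sY\le\frac{\varepsilon s}2+\#\{\text{rejected layers}\}.
$$

A union bound over sets of rejected layers yields

$$
\mathbb P\{Y>\varepsilon\}\le2^s\bigl(3e^{-\theta}\bigr)^{\varepsilon s/2}\le e^{-\theta\varepsilon s/4}.
$$

Since $\theta=c'_\varepsilon r_k$, the proposition follows. ∎

## 7 Proof of the main theorems

The sufficiency statements follow from Proposition 3.2. Use part (i) for Theorem 1.2 and for $k=2$ in Theorem 1.1(b). Use part (ii) for $k\ge3$, and take $C=\max\{2/\varepsilon,C_1,1/c_1\}$.

For the lower bounds we apply Proposition 3.1. In each application $L\ge\varepsilon s$, and we let $g$ be the least power of two that is at least $160\kappa L/(\varepsilon^2s)$. By (1),

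$$
g\Lambda\ge160L,\qquad g\le\frac{320\kappa L}{\varepsilon^2s}.
$$

In each application, we also have $s,L,g\le d^{1/40}$ for large $d$. Since $\log(ex)\le x$, and since $x\log(e+a/x)$ increases with $x$,

$$
\log(1/p_*)\le2\min\bigl\{gL,\ k\log(e+egL/k)\bigr\}. \tag{16}
$$

**Proof of Theorem 1.1(a).** First suppose that $k=2$ or $r_k<\log d$. Take $t=s$ and $L=\lceil s/(1-\varepsilon)\rceil$. Then $g\le C_{\varepsilon,\kappa}$ and $\log(1/p_*)\le C_{\varepsilon,\kappa}r_k$. The latter follows from $p_*=1/g$ when $k=2$, and from (16) otherwise.

For small enough $c$, we obtain $p_*^s\ge e^{-\ell/8}$. With probability greater than $\delta$,

$$
Y\ge\frac L{L+s}\ge\frac1{2-\varepsilon}>\varepsilon .
$$

It remains to treat $r_k=\log d$. Use the fully independent stack. As observed in [5], two given columns cancel with probability $(2B)^{-s}$, and then $Y=1$. For large $d$ and $c\le1/8$, the assumption $s\log d\le c\ell$ gives

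$$
(2B)^{-s}\ge d^{-2s}\ge e^{-\ell/4}>de^{-\ell}=\delta .\qquad∎
$$

To obtain the formula in the abstract, solve $s\,r_k\gtrsim\ell$ separately for the three terms of $r_k$. For the last term, put $y=s/k$ and $z=\ell/k^2$. The solution of $y\log(2+y)=z$ is of order $z/\log(2+z)$.

**Proof of the lower bound in Theorem 1.2.** Take $t=L=\lfloor2\varepsilon s\rfloor+1\le s$. Then $g\ge320/\varepsilon$, so $2s/g\le t$. Hence

$$
\mathbb P\{\mathrm{Bin}(s,1/g)\ge t\}\ge\binom st g^{-t}e^{-2s/g}\ge\Bigl(\frac s{etg}\Bigr)^t\ge\Bigl(\frac{(\varepsilon s/t)^2}{320e\kappa}\Bigr)^t .
$$

If $2\varepsilon s\ge1$, then $t\le4\varepsilon s$, and the right side is at least $e^{-C_\kappa\varepsilon s}$. For small $c$, this is at least $e^{-\ell/8}$. If $2\varepsilon s<1$, then $t=1$, and the right side is at least $\varepsilon^2/(320e\kappa)\ge d^{-1/8}\ge e^{-\ell/8}$.

Proposition 3.1 now gives $Y\ge t/(2s)>\varepsilon$ with probability greater than $\delta$. ∎

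**Proof of Theorem 1.3.** Take $t=1$ and $L=\lfloor\varepsilon s\rfloor+1\le2\varepsilon s$. Then $gL\le1280\kappa s$. By (16), for small $c$,

$$
\log(1/p_*)\le C_\kappa k\log(2+s/k)\le\ell/8 .
$$

Proposition 3.1 gives $Z\ge L/s>\varepsilon$ with probability greater than $\delta$. ∎

## Appendix A. Standard tools

**Lemma A.1 (Stahl [16]).** *For symmetric matrices $M,D$, there is a finite positive measure $\nu$ on $[\lambda_{\min}(D),\lambda_{\max}(D)]$ such that*

$$
\operatorname{tr}e^{M+\tau D}=\int e^{\tau z}\,d\nu(z)\qquad(\tau\in\mathbb R).
$$

Differentiating at $\tau=0$ shows that the moments of $\nu$ of orders 0, 1, and 2 are

$$
\operatorname{tr}e^M,\qquad\operatorname{tr}(e^MD),\qquad\int_0^1\operatorname{tr}\bigl(e^{uM}De^{(1-u)M}D\bigr)\,du .
$$

**Lemma A.2 (GOE estimates).** *Let $G$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $\tau^2$ off the diagonal and $2\tau^2$ on it. For $A,A'\succeq0$,*

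$$
\mathbb E\operatorname{tr}(AGA'G)=\tau^2\bigl(\operatorname{tr}A\operatorname{tr}A'+\operatorname{tr}(AA')\bigr)\ge\tau^2\operatorname{tr}A\operatorname{tr}A' .
$$

*Moreover, $\mathbb Ee^{\lambda_{\max}(G)}\le e^{2\tau\sqrt d+\tau^2}$.*

The identity is a direct computation. The exponential bound follows from $\mathbb E\lambda_{\max}(G)\le2\tau\sqrt d$ and Gaussian concentration with Lipschitz constant $\sqrt2\,\tau$; see [7].

**Lemma A.3 (Efron–Stein [8]).** *Let $\xi_1,\dots,\xi_n$ be independent, and let $f$ be a square-integrable function of them. If $f$ is real-valued and each $f_i$ is a function of the variables other than $\xi_i$, then*

$$
\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2 .
$$

*If $f$ is a sum of vector-valued functions, each depending on at most $q$ variables, then*

$$
\sum_i\mathbb E|f-\mathbb E_if|^2\le q\,\mathbb E|f|^2 .
$$

Both follow from the orthogonal decomposition $f=\sum_{I\subseteq[n]}f_I$, for which $\sum_i\mathbb E|f-\mathbb E_if|^2=\sum_I|I|\,\mathbb E|f_I|^2$.
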